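# Consistent Perturbations Can Lose a Factor Linear in the Length of Local Training for Federated Sharpness-aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), sharpness-aware minimization (SAM) is used to steer the global model toward a flat minimum. FedLESAM (Fan et al., 2024) reads its perturbation off past global models and holds it fixed during local training. We ask how much a better estimate of this kind could achieve. Consider nonnegative convex $L$-smooth clients that take $E$ exact gradient steps at a fixed learning rate $\eta<1/L$, and let $\tau=\eta LE$. If all clients participate with one shared perturbation and only global models are observed, no method guarantees an approximation ratio below $\tau/(1-(1-\eta L)^E)$ for the global SAM objective. This ratio is attained when each client loss is separable in some orthonormal basis. If every upload is observed and clients may use different perturbations, the optimal ratio is $(1/2+o(1))\tau$ as $\tau\to\infty$. All these bounds allow any server optimizer and any number of rounds. We also give a polynomial example with long local training, bounded iterates and tiny adversarial upload errors. There FedSAM is nearly optimal, while every method of the above kinds loses an arbitrarily large factor.

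**Table 1.** Summary of approximation ratios for the global SAM objective.

| Perturbation within a round | Information used | Setting | Ratio |
|---|---|---|---|
| Fixed, shared | Global models | Convex, separable | Exactly $\frac{\tau}{1-(1-\eta L)^E}$ |
| Fixed, per client | All uploads | Convex | $(\frac12+o(1))\tau$ |
| Fixed, per client | All uploads | Convex, identical clients, $d=1$ | $\ge(\frac18-o(1))\tau$ |
| Alternating sign | None | Same, $\eta L\le\frac12$, $E$ even | $\le5$ |
| Fixed, per client | All uploads | Example of Theorem 3 | $\ge M^2/8$, any $M\ge1$ |
| FedSAM | Local gradients | Example of Theorem 3 | $1+O(\rho)$ |

## 1. Introduction

Federated learning saves communication by letting clients take many local steps between aggregations (McMahan et al., 2017). The resulting models often lie in sharp minima, which has motivated federated versions of SAM (Foret et al., 2021). FedSAM (Qu et al., 2022; Caldarola et al., 2022) recomputes a perturbation from the local gradient at every step.

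Fan et al. (2024) argued that this targets local rather than global sharpness. Their FedLESAM estimates the global perturbation from two received global models and keeps it *consistent*, meaning unchanged within the round. They credit consistency with a tighter convergence bound, and they analyze the estimation error when there is one local step. This leaves open how flat a model the design can find with many local steps. One might hope to improve it with a longer history, a nonlinear estimator or a stronger server.

In this study, we determine the worst-case limit of all such improvements. A consistent perturbation only moves the starting point of local training. The method therefore learns where local training ends, and the endpoints can hide which side of a flat region is steep. Our contributions are as follows.

- We reduce consistent methods to queries of the local training maps, and construct federations that answer all queries identically but have different flat minima (Secs. 3 and 4).
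- For convex clients with exact gradients and a fixed learning rate, we find the optimal approximation ratio for the global SAM objective. It is exact for separable losses observed through global models, and asymptotically exact for general losses observed through all uploads (Sec. 5.2).
- We show that perturbations which change within a round can avoid the loss. FedSAM does so on a polynomial example with tiny upload errors, and a one-backpropagation rule does so for identical one-dimensional clients (Sec. 5.3).

## 2. Preliminaries

This section fixes the notation and the objective. Related works are discussed in Appendix A.

### 2.1 Basic Notations

- $i,k,t$: indices of the client, the local step and the round.
- $N,E,d$: the number of clients, the number of local steps and the dimension.
- $F_i$ and $F=\frac1N\sum_iF_i$: the client losses and the global loss.
- $\eta,L$: the local learning rate and the smoothness constant.
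- $\alpha=\eta L$, and $\tau=\alpha E$, which we call the length of local training.
- $x_+=\max\{x,0\}$.

### 2.2 Sharpness and SAM

The global SAM objective with radius $\rho>0$ is
$$F_\rho(w)=\max_{\|\delta\|\le\rho}F(w+\delta).$$
At a point with zero loss, it equals the sharpness. Fix a known $B\ge\rho$ and let $\mathrm{OPT}=\min_{\|w\|\le B}F_\rho(w)$.

A ratio $r$ is *attainable* on a class of losses if, for all $d$, $N$ and $\varepsilon>0$, some method with finitely many rounds outputs $\hat w$ with
$$\mathbb E F_\rho(\hat w)\le r\,\mathrm{OPT}+\varepsilon$$
on the whole class. The *optimal ratio* is the infimum of the attainable ratios.

### 2.3 Federated Learning with Perturbations

In round $t$, each active client starts from $w^t_{i,0}=w^t$, runs
$$w^t_{i,k+1}=w^t_{i,k}-\eta\nabla F_i(w^t_{i,k}+\delta^t_{i,k}),\qquad k=0,\dots,E-1,$$
and uploads $w^t_{i,E}$. The default server averages the uploads.

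FedAvg uses $\delta=0$. FedSAM uses $\rho$ times the normalized local gradient at $w^t_{i,k}$. FedLESAM uses $\rho(w_i^{\rm old}-w^t)/\|w_i^{\rm old}-w^t\|$, where $w_i^{\rm old}$ is the last global model the client received, initially zero.

## 3. Rethink Consistent Perturbations in FL

This section defines the two classes of methods we study and shows what they can observe.

### 3.1 What a Consistent Perturbation Reveals

**Consistent methods.** A method is *consistent* if $\delta^t_{i,k}=\delta^t_i$ does not depend on $k$, and all its choices are functions of earlier uploads and a random seed. These choices are the active clients, the global models, the perturbations and the output. We restrict neither the norms of the perturbations nor the number of rounds. FedLESAM is consistent under any participation pattern that is independent of the losses.

**Global-model methods.** A consistent method is a *global-model method* if all clients participate, they share one perturbation, and its choices use only the averaged uploads. FedLESAM under full participation is an example.

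Define the *round maps* $R_i=(I-\eta\nabla F_i)^{\circ E}$ and $\bar R=\frac1N\sum_iR_i$. The points $w^t_{i,k}+\delta^t_i$ follow plain gradient descent, so
$$w^t_{i,E}=R_i(w^t+\delta^t_i)-\delta^t_i. \tag{1}$$
By induction on $t$, the output law of a consistent method depends on the losses only through $R_1,\dots,R_N$. For a global-model method it depends only on $\bar R$.

### 3.2 Verification and Motivation

Take two clients with losses $c_iw^2/2$, and let $\eta=1/7$ and $E=2$. The curvatures $(6,0)$ and $(2,2)$ both give $\bar R(w)=\frac{25}{49}w$. Yet the global curvature is $3$ in the first case and $2$ in the second. Local training saturates on the steep client, so the global models understate its curvature. The next section turns this ambiguity into a wrong choice of minimum.

## 4. Construction: Hidden Walls

This section builds the hard federations for global-model methods, followed by a variant for all consistent methods.

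### 4.1 A Simplex with One Steep Wall

A *wall* is a convex function $\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. Let $a_0,\dots,a_d\in\mathbb R^d$ be unit vectors with $\langle a_j,a_l\rangle=-1/d$ for $j\ne l$, so that $\sum_ja_j=0$. Put
$$b=\rho/8,\qquad b'=(1+1/d)\,b,\qquad x_j(w)=\langle a_j,w\rangle-\rho+b.$$
Given a steep wall $S$, a gentle wall $G$ and a hidden index $J$, define
$$\Phi^J(w)=S(x_J(w))+\sum_{j\ne J}G(x_j(w)). \tag{2}$$
The zero set of $\Phi^J$ is a simplex slightly too small to contain a ball of radius $\rho$. A flat model must shift this ball away from the steep wall. We now split (2) among clients so that $J$ cannot be observed.

### 4.2 Hide the Wall from the Global Models

Let $\phi(c)=1-(1-\eta c)^E$. For $c\in[0,L]$, the squared hinge loss $\frac c2x_j(w)_+^2$ has round map
$$w\mapsto w-\phi(c)\,x_j(w)_+\,a_j.$$
Assign $n$ such clients to each wall. At wall $J$, one client has curvature $L$ and the others have curvature $0$. At every other wall, all $n$ clients have the curvature $c_n$ defined by $n\phi(c_n)=\phi(L)$.

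The coefficients $\phi(c)$ sum to $\phi(L)$ at every wall, so $\bar R$ does not depend on $J$. The global loss is $\Phi^J/N$, with
$$S(x)=\tfrac L2x_+^2,\qquad G(x)=\tfrac{nc_n}2x_+^2. \tag{3}$$

### 4.3 Enhanced Variant

Individual uploads would expose the steep client above. To hide $J$ from them too, we use one client per wall and choose $S$ and $G$ with the *same* $E$-step map. Lemma 3 constructs such a pair. Each wall alternates short stretches of curvature $L$ with long stretches of curvature $0$, measured in gradient steps. One round traverses exactly one period, and the two walls differ only in phase.

## 5. Theoretical Analysis

All proofs are given in Appendix B.

### 5.1 Basic Assumptions

**Assumption 1 (Convex smooth clients).** Each $F_i$ is nonnegative, convex and $L$-smooth, and has a minimizer of norm at most $B$.

**Assumption 2 (Fixed local training).** Gradients are exact, $\eta$ and $E$ are the same in all rounds, and $0<\eta L<1$.

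**Assumption 3 (Separability).** Each client has its own orthonormal basis $(a_{ij})_j$ in which $F_i(w)=\sum_jh_{ij}(\langle a_{ij},w\rangle)$.

Assumption 3 is needed only in Theorem 1(b). It covers all quadratics and every loss in Section 4.

### 5.2 Approximation Results and Trade-off

**Theorem 1 (Global-model methods).** *Let Assumptions 1–2 hold, and set*
$$\kappa=\frac{\eta LE}{1-(1-\eta L)^E}.$$

*(a) Let $d\ge1$ and $n\ge2$. For every global-model method, there is a federation of $(d+1)n$ squared hinge clients with a common minimizer on which*
$$\mathbb EF_\rho(\hat w)\ge\kappa\,\frac{1-1/n}{(1+1/d)^2}\,\mathrm{OPT}>0.$$

*(b) Under Assumption 3, global-model methods attain the ratio $\kappa$.*

*Hence their optimal ratio under Assumptions 1–3 is exactly $\kappa$.*

**Theorem 2 (All consistent methods).** *Let Assumptions 1–2 hold.*

*(a) Let $\tau\ge10$ and $d\ge1$. For every consistent method, there is a federation of $d+1$ clients with a common minimizer on which*
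$$\mathbb EF_\rho(\hat w)\ge\frac{\tau-2\ln\tau}{2(1+2/\tau)^2(1+1/d)^2}\,\mathrm{OPT}>0.$$
*For $d=1$, the same bound holds with any number of identical clients.*

*(b) Consistent methods attain the ratio $(1+1/E)\bigl(1+\sqrt{\tau/2}\bigr)^2$.*

*Hence their optimal ratio is $\tau/2+O(\sqrt\tau)$ as $\tau\to\infty$.*

With one local step, $\kappa=1$. With $E=50$ and $\eta L=1/2$, it is about $25$. Since $\kappa\sim\tau$ for long local training, observing every upload and choosing a separate perturbation for each client gains only a factor of two asymptotically.

A consistent method can therefore guarantee a constant ratio only if $\eta E=O(1/L)$. The total step size of a round is then that of a constant number of ordinary gradient steps. The convergence analysis of Fan et al. uses $\tau=1/\sqrt T$ for $T$ rounds and lies in this regime.

The upper bounds use exhaustive search and many rounds. Their role is to certify the constants in the lower bounds.

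### 5.3 Comparison with Changing Perturbations

We next compare consistent methods with FedSAM. Fix $M\ge1$, write $w=(x,y)$, and take two clients with
$$F_i(x,y)=\tfrac{c_i}2\,x^2\bigl(1+(y-m_i)^2\bigr),\qquad m_1=M,\quad m_2=-M. \tag{4}$$
Federation $+$ has $(c_1,c_2)=(1,M^{-2})$, and federation $-$ has these values swapped. The losses are nonconvex polynomials. Every point of the line $x=0$ minimizes both, and the curvature varies along this line. On the line itself, we let FedSAM use its limiting perturbation $(\rho,0)$.

**Theorem 3 (Local perturbations can be better).** *Fix $M\ge1$, $p\ge2$ and $B\ge M+2$. Let $\eta=\rho^{p+1}$ and $E=\lceil\rho^{-p-2}\rceil$. Gradients are exact, but an adversary may move each upload by at most $\rho^p$. For all sufficiently small $\rho$, the following hold.*

*(a) Run FedSAM with full participation and plain averaging from any $w^0\in[-1,1]\times[-M,M]$. In both federations and against every adversary,*
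$$\limsup_{t\to\infty}F_\rho(w^t)\le(1+O(\rho))\min F_\rho.$$

*(b) Take any consistent method whose points $w^t+\delta^t_i$ stay in $[-B,B]^2$. For one of the two federations and some adversary,*
$$\mathbb EF_\rho(\hat w)\ge\tfrac{M^2}8\min F_\rho.$$
*This remains true if each round uses its own $\eta_t\le\eta$ and $E_t\ge1/(\rho\eta_t)$.*

Part (b) covers FedLESAM with plain averaging from the same starting points. Under a fixed perturbation, long local training converges and forgets the scale $c_i$. FedSAM keeps crossing the valley, and drifts along it at a speed proportional to $c_i$.

A second backpropagation is not always needed to escape the lower bounds.

**Proposition 1 (Alternating signs).** *Let Assumptions 1–2 hold with $d=1$, identical clients, $\eta L\le1/2$ and $E$ even. With $\delta^t_{i,k}=(-1)^k\rho$ and plain averaging,*
$$\lim_{t\to\infty}F_\rho(w^t)\le5\,\mathrm{OPT}.$$

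On this same class, Theorem 2(a) forces the ratio $(1/8-o(1))\tau$ on every consistent method.

### 5.4 Estimation Error

The estimation bound of Fan et al. (their Theorem 2) assumes one local step. With two or more steps, no estimator based on global models can guarantee a correlation bounded away from zero with the global perturbation.

**Proposition 2.** *Let Assumption 2 hold with $E\ge2$, and let $\varepsilon>0$. There are two federations $F^\pm$ of four $L$-smooth least-squares clients in $\mathbb R^2$, with a common minimizer and the same $\bar R$, such that*
$$\frac12\sum_\pm\Bigl\langle v,\frac{\nabla F^\pm(w)}{\|\nabla F^\pm(w)\|}\Bigr\rangle\le\varepsilon$$
*for every unit vector $v$ and every $w\ne0$ on the first axis. Under full participation, FedAvg and FedLESAM started on this axis never leave it.*

## 6. Conclusion

We determined how well a perturbation that is estimated from past models and held fixed within a round can minimize global sharpness. For convex clients with exact gradients and a fixed learning rate, the worst-case ratio grows linearly with the length of local training, and we identified its leading constants.

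The lower bounds do not cover methods that add control variates or proximal terms to the local step, such as FedLESAM-S and FedLESAM-D. They also do not cover perturbations computed directly from client data. Whether Theorem 1(b) holds without separability remains open.

## Appendix A. Related Works

**Federated Learning.** The closest works are those of Charles and Konečný (2021) and Charles and Rush (2022). The former showed that local updates on quadratics optimize a surrogate loss, and the filter $\phi$ appears in their analysis. The latter extended the surrogate to orthogonally separable losses. Theorem 1(b) uses their surrogate.

Wang (2026) found the exact trade-off between conditioning and fixed-point bias for spectral local updates. That bias is zero when the clients share a minimizer, as they do in all our hard instances. Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds on the convergence rate of local SGD. Our bounds concern the choice among exact minimizers, and they hold for every server rule and horizon.

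**Sharpness-aware Minimization.** Si and Yun (2023) studied non-convergence at a fixed radius. Xie et al. (2024) observed that reusing the previous gradient as the perturbation fails to converge on a quadratic. Bartlett et al. (2023) and Wen et al. (2022) explained how oscillation across a valley reduces curvature. Theorem 3(a) is a direct calculation of their mechanism in a federated example. The conserved quantity in the proof of Theorem 3(b) is of the balancedness type studied by Du et al. (2018).

**Sharpness-aware Minimization in FL.** After FedLESAM, FedGloSS (Caldarola et al., 2025) and FedNSAM (Liu et al., 2026) also derived perturbations from server history. Our bounds apply to such estimates when they are paired with plain local gradient steps. Sun and Tao (2026) compare the objectives defined by shared and independent perturbations. We know of no published approximation lower bound that covers all history-based perturbation rules.

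## Appendix B. Implementation of Theoretical Analysis

### B.1 Standard Facts

A convex $L$-smooth function $f$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\tfrac1{2L}\|\nabla f(u)-\nabla f(v)\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\tfrac L2\|u-v\|^2. \tag{5}$$
Consequently, $I-\eta\nabla f$ is nonexpansive for $\eta\le1/L$, and $\|\nabla f\|^2\le2Lf$ when $f\ge0$. If $w^*$ minimizes $f$, gradient descent with $\eta\le1/L$ satisfies (Beck and Teboulle, 2009, Theorem 3.1)
$$f(w_k)-f(w^*)\le\frac{\|w_0-w^*\|^2}{2\eta k}. \tag{6}$$

### B.2 Key Lemmas

**Lemma 1 (Hidden wall).** *Suppose $F$ is a fixed positive multiple of $\Phi^J$, and the law of $\hat w$ does not depend on $J$. Then, for some $J$,*
$$\mathbb EF_\rho(\hat w)\ge\frac{S(b)}{G(b')}\,\mathrm{OPT}>0.$$

*Proof.* Choosing $\delta=\rho a_J$ gives $\Phi^J_\rho(w)\ge S(\langle a_J,w\rangle+b)$. Since $\sum_Ja_J=0$, Jensen's inequality gives
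$$\frac1{d+1}\sum_J\Phi^J_\rho(w)\ge S(b)\quad\text{for every }w.$$
Hence $\mathbb E\Phi^J_\rho(\hat w)\ge S(b)$ for some $J$.

Now let $z=-ba_J+\delta$ with $\|\delta\|\le\rho$. Then $x_J(z)\le0$, and for $j\ne J$,
$$x_j(z)=\langle a_j,\delta\rangle-\rho+b'\le b'.$$
If $x_j(z)>0$, then $\langle a_j,\delta\rangle>\rho-b'\ge3\rho/4$. This cannot hold for two indices $j\ne l$, because $\|a_j+a_l\|\le\sqrt2<3/2$. Thus $\Phi^J_\rho(-ba_J)\le G(b')$, and the point $-ba_J$ has norm at most $B$.

Finally, every $w$ has an index $j$ with $\langle a_j,w\rangle\ge0$. So $\Phi^J_\rho\ge\min\{S(b),G(b)\}>0$ everywhere. ∎

**Lemma 2 (Search with a proxy).** *Let Assumption 1 hold, and put $\underline F=\frac1N\sum_i\min F_i$. Suppose that $P\le F-\underline F\le rP$ for some function $P$ and some $r\ge1$. Suppose also that a method can evaluate $P$ at any point of norm at most $B+\rho$, up to one common additive constant, to any given accuracy in a bounded number of rounds. Then the ratio $r$ is attainable.*

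*Proof.* On this ball, $F$ is Lipschitz with constant $\Gamma=L(2B+\rho)$. Take finite $\epsilon$-nets $W$ and $U$ inside the balls of radii $B$ and $\rho$. Evaluate $P$ on $W+U$ to accuracy $\epsilon$, and output the $\hat w\in W$ that minimizes the estimated maximum over $U$. The additive constant does not affect this choice.

Let $w'\in W$ be within $\epsilon$ of an optimal point. Then
$$\begin{aligned}F_\rho(\hat w)-\underline F&\le r\max_{\delta\in U}P(\hat w+\delta)+\Gamma\epsilon\\&\le r\max_{\delta\in U}P(w'+\delta)+(2r+\Gamma)\epsilon\\&\le r(\mathrm{OPT}-\underline F)+(2r+\Gamma+r\Gamma)\epsilon.\end{aligned}$$
Since $\underline F\ge0$ and $r\ge1$, a small enough $\epsilon$ gives the claim. ∎

Non-uniqueness of iterative roots of interval maps is classical (Kuczma et al., 1990). The next lemma chooses two roots that are gradient steps of convex losses with very different values.

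**Lemma 3 (Walls with the same round map).** *Let $\alpha<1$ and $\tau\ge10$. There are $L$-smooth walls $S,G$ and a number $q\in(0,1)$ such that $E$ gradient steps on either wall map $x$ to $x-(1-q)x_+$, and*
$$S(b)\ge\frac{Lb^2}{2(1+2/\tau)^2},\qquad G(b')\le\frac{Lb'^2}{\tau-2\ln\tau}.$$

*Proof.* Let $m=\lceil2\ln\tau/\alpha\rceil$. Then $\alpha m<2\ln\tau+1<\tau$, so $1\le m<E$. Put $q=(1-\alpha)^m\le\tau^{-2}$.

Define an $E$-periodic sequence $(s_k)_{k\in\mathbb Z}$ by $s_k=1-\alpha$ for $0\le k<m$ and $s_k=1$ for $m\le k<E$. For $k\in\mathbb Z$, define
$$\ell_0=1,\qquad\ell_{k+1}=s_k\ell_k,\qquad z_k=\sum_{j\ge k}\ell_j.$$
Then $z_{k+E}=qz_k$, and $z_k$ decreases strictly from $\infty$ to $0$.

Let $T(z_k)=z_{k+1}$, let $T$ be affine on each $[z_{k+1},z_k]$, and let $T(x)=x$ for $x\le0$. This map is continuous, with slope $s_k\in[1-\alpha,1]$ on $[z_{k+1},z_k]$. Therefore
$$f(x)=\frac1\eta\int_0^x\bigl(y-T(y)\bigr)\,dy$$
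is an $L$-smooth wall whose gradient step is $T$. On each $[z_{k+1},z_k]$, the map $T^{\circ E}$ is affine and agrees with $x\mapsto qx$ at both endpoints. Hence $T^{\circ E}(x)=qx$ for all $x\ge0$.

Put $\gamma=\alpha(E-m)$ and $\theta=\gamma q/(1-q)$. Then $1+\gamma\ge\tau-2\ln\tau$ and $\theta\le2/\tau$. Summing one period gives
$$(1-q)z_0=\frac{1-q}\alpha+(E-m)q.$$
So $z_0=(1+\theta)/\alpha$ and $z_m=z_0-(1-q)/\alpha=(q+\theta)/\alpha$. Since $f'(z_k)=\ell_k/\eta$ and $\ell_m=q$,
$$\frac{f'(z_0)}{z_0}=\frac L{1+\theta},\qquad\frac{f'(z_m)}{z_m}=\frac L{1+\theta+\gamma}.$$

For $\lambda>0$, the wall $\lambda^2f(x/\lambda)$ is $L$-smooth and has gradient step $\lambda T(x/\lambda)$. It therefore has the same $E$-step map as $f$. Take $\lambda=b/z_0$ for $S$ and $\lambda=b'/z_m$ for $G$. The stated bounds follow from $S(b)\ge S'(b)^2/(2L)$ and $G(b')\le b'G'(b')$. ∎

**Lemma 4 (Descent and displacement).** *Let $f$ be convex and $L$-smooth, and let $w_0,\dots,w_E$ be gradient descent iterates with $\eta\le1/L$. Put $D=\|w_0-w_E\|$ and $\Delta=f(w_0)-f(w_E)$. Then*
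$$\frac{D^2}{\eta(E+1)}\le\Delta\le\bigl(1+\sqrt{\tau/2}\bigr)^2\frac{D^2}{\eta E}.$$

*Proof.* Write $g_k=\nabla f(w_k)$. By convexity, (5) and $1/L\ge\eta$,
$$\eta\|g_k\|^2\ge f(w_k)-f(w_{k+1})\ge\eta\langle g_k,g_{k+1}\rangle+\tfrac\eta2\|g_k-g_{k+1}\|^2=\tfrac\eta2\bigl(\|g_k\|^2+\|g_{k+1}\|^2\bigr).$$
So $\|g_k\|$ is nonincreasing, and $\Delta\ge\eta E\|g_E\|^2$. By Cauchy–Schwarz,
$$D^2\le\eta^2(E+1)\Bigl(\tfrac12\|g_0\|^2+\sum_{k=1}^{E-1}\|g_k\|^2\Bigr)\le\eta(E+1)\Delta.$$
For the upper bound, (5) gives
$$\Delta\le\|g_E\|D+\tfrac L2D^2\le D\sqrt{\Delta/(\eta E)}+\tfrac L2D^2.$$
Hence $\sqrt\Delta\le D\bigl(1/\sqrt{\eta E}+\sqrt{L/2}\bigr)$. ∎

### B.3 Proof of Theorem 1

**(a)** Use the federations of Section 4.2. The origin minimizes every client loss, and $\bar R$ does not depend on $J$. By (1), (3) and Lemma 1, the ratio is at least $\frac L{nc_n}(1+1/d)^{-2}$ for some $J$. Moreover,
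$$1-\frac{\phi(L)}n=(1-\eta c_n)^E\le\frac1{1+\eta Ec_n}.$$
Since $\phi(L)\le1$, this gives $\eta Ec_n\le\phi(L)/(n-1)$. Thus $L/(nc_n)\ge\kappa(1-1/n)$.

**(b)** Each $h=h_{ij}$ is convex and $L$-smooth, and has a minimizer $x^*$. Gradient descent acts separately on the coordinates of the client's basis. Along one coordinate,
$$h'(x_{k+1})=(1-\eta\lambda_k)h'(x_k)\quad\text{for some }\lambda_k\in[0,L].$$
So the $E$-step displacement $\psi(x_0)=x_0-x_E$ equals $h'(x_0)$ times a factor between $\eta\sum_{k<E}(1-\alpha)^k=\eta E/\kappa$ and $\eta E$. The function $\tilde h(x)=\frac1{\eta E}\int_{x^*}^x\psi$ therefore satisfies
$$\tilde h\le h-\min h\le\kappa\tilde h.$$

Let $P(w)=\frac1N\sum_{i,j}\tilde h_{ij}(\langle a_{ij},w\rangle)$. Then
$$P\le F-\underline F\le\kappa P,\qquad\nabla P=\frac{I-\bar R}{\eta E}.$$
By (1), one round evaluates $\nabla P$ at any chosen point. Since $\bar R$ is nonexpansive, Riemann sums along the segment from $0$ to $z$ give $P(z)-P(0)$ to any accuracy in a bounded number of rounds. Lemma 2 completes the proof. ∎

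### B.4 Proof of Theorem 2

**(a)** Take $S$ and $G$ from Lemma 3. Give client $J$ the loss $S(x_J(w))$, and give each other client $j$ the loss $G(x_j(w))$. The origin minimizes all of them. For every $J$, client $j$ has the round map
$$w\mapsto w-(1-q)\,x_j(w)_+\,a_j.$$
Equation (1) and Lemmas 1 and 3 now give the bound.

For $d=1$, the two walls are positive on disjoint half-lines, and gradient descent preserves each half-line. So $\Phi^J$ is itself $L$-smooth, and its round map does not depend on $J$. We may therefore give $\Phi^J$ to every client.

**(b)** Define
$$P(z)=\frac1{\eta(E+1)N}\sum_{i=1}^N\sum_{j\ge0}\bigl\|R_i^{\circ j}(z)-R_i^{\circ(j+1)}(z)\bigr\|^2.$$
Apply Lemma 4 to each term and telescope, using (6). This gives
$$P\le F-\underline F\le(1+1/E)\bigl(1+\sqrt{\tau/2}\bigr)^2P.$$
By (1), each term costs one round. For $\|z\|\le B+\rho$, Lemma 4 and (6) bound the total contribution of the terms with $j\ge n$ by $(2B+\rho)^2/(2\eta En)$. Lemma 2 completes the proof. ∎

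### B.5 Proof of Theorem 3

Constants may depend on $M$, $B$ and $p$. The global loss is
$$F(x,y)=\tfrac12\Lambda(y)x^2,\qquad\Lambda(y)=\tfrac12\sum_ic_i\bigl(1+(y-m_i)^2\bigr).$$
The function $\Lambda\ge1/2$ is minimized at $y^*=\sum_ic_im_i/\sum_ic_i\in[-M,M]$. Also,
$$\tfrac12\rho^2\Lambda(y)\le F_\rho(x,y)\le\tfrac12(|x|+\rho)^2\max_{|y'-y|\le\rho}\Lambda(y'). \tag{7}$$
For client $i$, write $u=y-m_i$ and let $h$ be $c_i$ times the learning rate. In both parts, $h$ times the number of local steps is at least $1/(\rho M^2)$.

**(a)** Let $\sigma=\operatorname{sign}x$, with $\sigma=1$ at zero, and let $\omega=\|(1+u^2,ux)\|\ge1$. FedSAM evaluates the gradient at
$$\tilde x=\sigma\bigl(|x|+\rho(1+u^2)/\omega\bigr),\qquad\tilde u=u\bigl(1+\rho|x|/\omega\bigr).$$
Its local step is
$$x\leftarrow x-h(1+\tilde u^2)\tilde x,\qquad u\leftarrow u\bigl(1-h\tilde x^2(1+\rho|x|/\omega)\bigr). \tag{8}$$

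Suppose a round starts with $|x|\le1$ and $|u|\le4M+2$ for both clients. For small $\rho$, the factor multiplying $u$ lies in $[0,1]$. Since $|x|\le|\tilde x|\le|x|+\rho$, there is also a constant $C$ with
$$|x_{k+1}|\le\max\{(1-h)|x_k|,\,Ch\rho\}.$$
So the starting bounds persist through the round, and
$$|x_E|\le\max\{e^{-1/(\rho M^2)},\,C\eta\rho\}\le\rho^p.$$
After the upload errors, the next round starts with $|x|\le2\rho^p\le2\rho^2$. In the first round each client moves $y$ toward $m_i$ without crossing it, so $|y^1-y^*|\le2M+1$.

In a later round that satisfies the starting bounds, $|x_k|\le2\rho^2$ throughout. Hence $\tilde x^2(1+\rho|x|/\omega)=\rho^2(1+O(\rho))$. Since $\eta E=1/\rho+O(\eta)$, equation (8) gives
$$u_E=u_0\bigl(1-c_i\rho+O(\rho^2)\bigr).$$
Averaging, and including the upload errors, yields
$$y^{t+1}-y^*=(1-\beta)(y^t-y^*)+O(\rho^2),\qquad\beta=\rho(c_1+c_2)/2.$$
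It follows that
$$|y^t-y^*|\le(1-\beta)^{t-1}(2M+1)+O(\rho)\le2M+2.$$
This gives $|u|\le4M+2$ at the start of every round, which closes the induction. Thus $\limsup_t|y^t-y^*|=O(\rho)$ and $|x^t|\le2\rho^2$ for $t\ge1$. The claim follows from (7).

**(b)** By (1), it suffices to study plain gradient descent from a point of $[-B,B]^2$. Its step is
$$x\leftarrow x\bigl(1-h(1+u^2)\bigr),\qquad u\leftarrow u(1-hx^2).$$
For small $\rho$, both factors lie in $[0,1]$. So the iterates stay in a fixed box, and $|x_k|\le Be^{-hk}$.

Let $Q(x,u)=u\,e^{(u^2-x^2)/2}$. Its gradient is parallel to $(-ux,1+u^2)$, and is therefore orthogonal to the step. Step $k$ thus changes $Q$ by $O(h^2x_k^2)$, and the whole round changes it by $O(h)$. The endpoint $(x_{\rm end},u_{\rm end})$ satisfies
$$|x_{\rm end}|\le Be^{-1/(\rho M^2)},\qquad u_{\rm end}\,e^{u_{\rm end}^2/2}=Q(x_0,u_0)+O(\rho^{p+1}).$$
The map $u\mapsto ue^{u^2/2}$ has derivative at least $1$, and $Q(x_0,u_0)$ does not involve $c_i$. So the endpoints in the two federations differ by $O(\rho^{p+1})$, which is at most $\rho^p$ for small $\rho$.

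The adversary leaves federation $+$ alone. In federation $-$, it replaces each upload by the one that federation $+$ would produce. The output then has the same law in both.

For every $y$, we have $\Lambda^+(y)+\Lambda^-(y)\ge M^2$. By (7), $\mathbb EF_\rho(\hat w)\ge M^2\rho^2/4$ in one federation. On the other hand, $\Lambda^\pm(\pm M)\le3$, so (7) gives $\min F_\rho\le2\rho^2$ for small $\rho$. This proves (b).

It remains to check that FedLESAM qualifies. Each coordinate of an exact upload lies between the corresponding coordinates of $w^t$ and $(0,m_i)-\delta_i^t$. Against the adversary above, its global models therefore stay in $[-1,1]\times[-M-\rho,M+\rho]$, and its perturbed points stay in $[-B,B]^2$. ∎

### B.6 Proof of Proposition 1

Put $f_\pm(w)=F(w\pm\rho)$. By convexity, $F_\rho=\max\{f_+,f_-\}$. The local iterates of successive rounds form one sequence $(v_k)$, which takes gradient steps alternately on $f_+$ and $f_-$.

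Let $w^*$ attain $\mathrm{OPT}$, and let $f$ be the function used at step $k$. Convexity, $|f'|^2\le2Lf$ and $\alpha\le1/2$ give
$$|v_{k+1}-w^*|^2\le|v_k-w^*|^2-\eta f(v_k)+2\eta\,\mathrm{OPT}.$$
Write $A_j=f_+(v_{2j})$ and $A'_j=f_-(v_{2j+1})$. Summing the last inequality yields
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}(A_j+A'_j)\le4\,\mathrm{OPT}.$$
By (5) and $|v_{2j}-v_{2j+1}|\le\eta\sqrt{2LA_j}$,
$$f_-(v_{2j})\le\Bigl(\sqrt{A'_j}+\alpha\sqrt{A_j}\Bigr)^2\le\tfrac54(A_j+A'_j).$$
So the running averages of $F_\rho(v_{2j})$ have upper limit at most $5\,\mathrm{OPT}$.

Both gradient steps are nondecreasing maps, so $(v_{2j})$ is monotone. Since $F_\rho$ is convex, $F_\rho(v_{2j})$ is eventually monotone, and its limit equals that of its averages. The global models form a subsequence of $(v_{2j})$ because $E$ is even. ∎

### B.7 Proof of Proposition 2

Let $a_\pm=(\epsilon,\pm\sqrt{1-\epsilon^2})$ for a small $\epsilon>0$, and use client losses of the form $\frac c2\langle a_\pm,w\rangle^2$. Define $\bar c$ by $2\phi(\bar c)=\phi(L)$. For $E\ge2$, the function $\phi$ is increasing and strictly concave on $[0,L]$, so $2\bar c<L$.

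Federation $\pm$ has two clients along $a_\pm$ with curvatures $(L,0)$, and two along $a_\mp$ with curvatures $(\bar c,\bar c)$. In both federations,
$$\bar R=I-\tfrac{\phi(L)}4\bigl(a_+a_+^\top+a_-a_-^\top\bigr).$$
This matrix is diagonal, so FedAvg and FedLESAM preserve the first axis. At $w=(x,0)$,
$$\nabla F^\pm(w)=\tfrac{x\epsilon}4\Bigl((L+2\bar c)\epsilon,\ \pm(L-2\bar c)\sqrt{1-\epsilon^2}\Bigr).$$
For $x\ne0$, the average of the two normalized gradients has norm at most
$$\frac{(L+2\bar c)\,\epsilon}{(L-2\bar c)\sqrt{1-\epsilon^2}},$$
which is below $\varepsilon$ for small $\epsilon$. ∎
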